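# Tight State Bounds for Supremal Relatively Observable Sublanguages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a plant language with at most $m$ Nerode classes and a specification, contained in it, with at most $n$. Cai, Zhang and Wonham bounded the number of classes of the supremal relatively observable sublanguage by $mn2^{mn}+1$. We prove that for $m\ge12$ and $n\ge14$ the worst case is exactly
$$2^{m(n-2)-2}+2^{n-4}(2^{m-1}-1)+2,$$
and that twelve events suffice to attain it. For all $m\ge3$ and $n\ge5$ this expression is correct up to an absolute constant factor. If no unobservable transition of the plant leaves the closure of the specification, the bound drops to $m5^{m+n}+1$, so that the product in the exponent becomes a sum. The upper bounds remain valid when controllability is imposed. As a consequence, the supremal controllable and normal sublanguage (normality being required of both the language and its closure) has at most $m5^{m+n}+1$ classes.

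## I. Introduction

Relative observability was introduced by Cai, Zhang and Wonham [1] for the control of partially observed discrete-event systems. It lies between observability and normality [3], [4] and is preserved by unions. Every specification $C$ contained in a plant language $M$ therefore has a supremal relatively observable sublanguage $\sup\mathcal O(C)$. In [2, Theorem 1] the same authors obtained this language, for regular $M$ and $C$, as the limit of a finitely convergent iteration, with
$$\|\sup\mathcal O(C)\|\le mn\,2^{mn}+1. \tag{1}$$
Here $\|\cdot\|$ counts Nerode classes, $\|M\|\le m$, and $\|C\|\le n$.

In this paper we replace (1) by the best possible bound for $m\ge12$ and $n\ge14$. The new bound is smaller by a factor of about $mn4^{m+1}$, and is attained over a fixed alphabet. For all $m\ge3$ and $n\ge5$ we show that the worst case is $\Theta(2^{m(n-2)})$.

We also identify a cause of the product $mn$ in the exponent. It can occur only if some unobservable event is allowed by the specification in one place and forbidden, though possible in the plant, in another. Otherwise at most $m5^{m+n}+1$ classes are needed. The same estimate holds for the supremal controllable and normal sublanguage.

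Besides [2], the closest work is that of Alves, Carvalho and Basilio [5], who compute $\sup\mathcal O(C)$ in exponential time using state-partition automata. Such automata go back to Cho and Marcus [6]. Jirásková and Masopust [7] determined their worst-case size, which is of order $N2^N$ for an $N$-state input. Applied to a product automaton with $N=mn$, this changes (1) only by a constant factor. Masopust [8] obtained an asymptotically tight state bound for a different operation, the infimal closed and observable superlanguage. We know of no earlier tight bound for $\sup\mathcal O(C)$, and of no earlier bound exponential only in $m+n$ for the cases just described.

Our proofs use sets of state pairs as state estimates, as in [1], [6]. Lemma 2 combines two ideas from other areas. One is to replace a set of equalities between states by a spanning forest, as in the equivalence test of Hopcroft and Karp [9]. The other is to count configurations by degree vectors, as in Fredman's bound for the set maxima problem (see [10]) and in [11].

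Section II describes the residuals of $\sup\mathcal O(C)$. Section III states the main results and proves the upper bounds, and Section IV adds controllability. Section V constructs the examples that give the lower bounds. Section VI concludes.

## II. Relative Observability and the Residuals of its Supremal Element

We first express relative observability through decision rules, called policies. We then use supremality to compare the residuals of $\sup\mathcal O(C)$.

### A. Relative Observability

Let $\Sigma=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ be a finite alphabet, and let $P:\Sigma^*\to\Sigma_o^*$ erase the unobservable events. Strings with the same projection are *lookalike*. For $L\subseteq\Sigma^*$, let $\overline L$ be its prefix closure and $L/s=\{t\mid st\in L\}$ its *residual* after $s$. Thus $\|L\|$ is the number of distinct residuals, including $\emptyset$ if it occurs.

Fix $C\subseteq M\subseteq\Sigma^*$. Take an end marker $\#\notin\Sigma$, and put $\widehat L=\overline L\cup L\#$. A language $K\subseteq C$ is *$C$-observable* if, for all $s,s'\in\Sigma^*$ and $\sigma\in\Sigma\cup\{\#\}$,
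$$s\sigma\in\widehat K,\quad s'\in\overline C,\quad s'\sigma\in\widehat M,\quad Ps=Ps'\ \Longrightarrow\ s'\sigma\in\widehat K. \tag{2}$$
The cases $\sigma\in\Sigma$ and $\sigma=\#$ are conditions (i) and (ii) of [2]. The family $\mathcal O(C)$ of these languages is closed under union, and $\sup\mathcal O(C)$ is its largest member.

Let $Q$ be the set of nonempty residuals of $M$, called *rows*, and $Y$ the set of nonempty residuals of $C$, called *columns*. For $s\in\overline C$ put $x(s)=(M/s,C/s)$, and let
$$R=\{x(s)\mid s\in\overline C\}\subseteq Q\times Y.$$
We write $(q,y)/t=(q/t,y/t)$, and extend this notation to sets of pairs. Since $C\subseteq M$,
$$(q,y)\in R\ \Longrightarrow\ y\subseteq q. \tag{3}$$
A set $A\subseteq Q\times Y$ is viewed as the edge set of a bipartite graph on the disjoint union of $Q$ and $Y$. Let $\kappa(A)$ be the number of its connected components that contain an edge.

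### B. Characterization by Policies

A *policy* $\gamma$ assigns to each $w\in\Sigma_o^*$ a subset $\gamma(w)$ of $\Sigma\cup\{\#\}$. Its language $L(\gamma)$ consists of the strings in $\Sigma^*\cup\Sigma^*\#$ all of whose prefixes $t\sigma$ satisfy $\sigma\in\gamma(Pt)$. Its *shift* by $w$ is $\gamma^w(z)=\gamma(wz)$.

Call $\gamma$ *valid at* $(q,y)\in R$ if the following hold:

- **(V1)** $L(\gamma)\cap\widehat q\subseteq\widehat y$.
- **(V2)** Every $t\in L(\gamma)\cap\widehat q$ is a prefix of a string in $L(\gamma)\cap q\#$.
- **(V3)** If $t\in\overline y$, $\sigma\in\gamma(Pt)$ and $t\sigma\in\widehat q$, then $t\in L(\gamma)$.

A policy is valid *on* a set if it is valid at each member. For $K\subseteq C$ define
$$\gamma_K(w)=\{\sigma\mid s\sigma\in\widehat K\text{ for some }s\text{ with }Ps=w\}.$$

**Proposition 1.**
*(a) If $\gamma$ is valid at $(M,C)$, then $K_\gamma=\{s\in M\mid s\#\in L(\gamma)\}$ belongs to $\mathcal O(C)$.*

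*(b) If $K\in\mathcal O(C)$ and $s\in\overline K$, then $\gamma_K^{Ps}$ is valid at $x(s)$, and*
$$\widehat{K/s}=L(\gamma_K^{Ps})\cap\widehat{M/s}. \tag{4}$$

*Proof.* (a) Condition (V1) gives $K_\gamma\subseteq C$, and (V2) gives $\widehat{K_\gamma}=L(\gamma)\cap\widehat M$. Under the premises of (2) we have $\sigma\in\gamma(Ps')$. Then $s'\in L(\gamma)$ by (V3), so $s'\sigma\in L(\gamma)\cap\widehat M$.

(b) Clearly $\widehat K\subseteq L(\gamma_K)\cap\widehat M$. The reverse inclusion follows from (2) by induction on length, starting from $\epsilon\in\overline K$. Taking residuals gives (4), and hence (V1) and (V2). Under the premises of (V3), condition (2) yields $st\sigma\in\widehat K$, so $t\in L(\gamma_K^{Ps})$. ∎

### C. Residuals of $\sup\mathcal O(C)$

From here to the end of Section III, let $K=\sup\mathcal O(C)$ and $\gamma=\gamma_K$. We assume $K\ne\emptyset$, since otherwise $\|K\|=1$. For $w\in P\overline K$, define the *estimate*
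$$A(w)=\{x(s)\mid s\in\overline K,\ Ps=w\}.$$
By Proposition 1, $\gamma^w$ is valid on $A(w)$.

**Lemma 1.** *Let $s,s'\in\overline K$ with $M/s=M/s'$. If $\gamma^{Ps'}$ is valid on $A(Ps)$, then $K/s'\subseteq K/s$.*

*Proof.* Put $w=Ps$ and $\delta=\gamma^{Ps'}$. Define $\gamma'(wz)=\delta(z)$, and let $\gamma'$ agree with $\gamma$ on observations that do not have $w$ as a prefix. We show that $\gamma'$ is valid at $(M,C)$.

Call $e\in\Sigma^*$ an *entry string* of $w$ if $Pe=w$ and no proper prefix of $e$ has projection $w$. The languages $L(\gamma)$ and $L(\gamma')$ agree on entry strings and on strings with no entry prefix. For an entry string $e$,
$$e\in\overline C\iff e\in\overline K\iff e\in L(\gamma')\cap\overline M.$$
The first equivalence is trivial for $w=\epsilon$. Otherwise it follows by applying (2) to the common last event of $e$ and the entry prefix of $s$. The second follows from (4).

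When these conditions hold, $x(e)\in A(w)$, and $et\in L(\gamma')$ exactly when $t\in L(\delta)$. Hence, for strings with an entry prefix $e$, conditions (V1)–(V3) for $\gamma'$ follow from the validity of $\delta$ at $x(e)$.

For a string with no entry prefix, (V1) and (V3) are inherited from $\gamma$. For (V2), take a completion of the string under $\gamma$. If the completion has no entry prefix, it also lies in $L(\gamma')$. Otherwise cut it at its entry prefix $e$, and complete $e$ using (V2) for $\delta$ at $x(e)$.

Thus $\gamma'$ is valid, and supremality gives $K_{\gamma'}\subseteq K$.

Now write $s=et$, with $e$ an entry string and $t\in\Sigma_{uo}^*$, and let $z\in K/s'$. Then $z\#\in L(\delta)$ and $sz\in M$. Apply (V3) for $\delta$ at $x(e)$ to $t$ and the first symbol of $z\#$. This gives $t\in L(\delta)$. As $Pt=\epsilon$, we obtain $tz\#\in L(\delta)$, and so $sz\in K_{\gamma'}\subseteq K$. ∎

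By Lemma 1, applied in both directions, the residual $K/s$ of a string $s\in\overline K$ is determined by $A(Ps)$ and $x(s)$. Denote it by $K(A(Ps),x(s))$. For an estimate $A$, let $\nu(A)$ be the number of distinct languages $K(A,x)$ with $x\in A$.

**Proposition 2.** *Let $x=(q,y)$ and $x'=(q',y')$ belong to an estimate $A$. If $(q',y)\in R$, then $K(A,x)\subseteq K(A,x')$. Consequently*
$$\nu(A)\le\kappa(A)\le\min(|Q|,|Y|).$$

*Proof.* Let $A=A(w)$ and $t\in K(A,x)$. Then $t\#\in L(\gamma^w)$ by (4), and $t\in y\subseteq q'$ by (3). So $t\in K(A,x')$, again by (4). If $x$ and $x'$ share a row or a column, the inclusion holds in both directions. Hence $K(A,\cdot)$ is constant on components. ∎

For all $m,n$ with $\|M\|\le m$ and $\|C\|\le n$, this already gives $\|K\|\le\min(m,n)2^{mn}+1$.

## III. The Size of $\sup\mathcal O(C)$ in the Regular Case

Throughout this section $\|M\|\le m$ and $\|C\|\le n$. After three counting lemmas, we state two key propositions and derive the main results from them. The propositions are proved last.

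### A. Preliminaries

A row or column is *marked* if it contains $\epsilon$. An event $\sigma$ is *defined* at a row or column $L$ if $L/\sigma\ne\emptyset$. An event is *splitting* if it is defined at some columns but not at all of them.

For $A\subseteq R$ put
$$\Delta(A)=\bigcup_{(q,y)\in A}(\widehat q-\widehat y).$$
The *type* of $A$ consists of the set of rows it meets, the set of columns it meets, and $\Delta(A)$.

**Lemma 2.** *The subsets of $R$ have at most $5^{m+n}$ types.*

*Proof.* For a string $t$ and a row or column $L$, let $\chi_t(L)$ be $1$ if $t\in\widehat L$ and $0$ otherwise. By (3), $\chi_t(q)\ge\chi_t(y)$ for all $(q,y)\in R$. So $t\notin\Delta(A)$ exactly when $\chi_t$ is constant on each component of $A$.

Choose a forest $F\subseteq A$ with the same components as $A$. The preceding condition is equivalent to the vanishing of
$$\sum_{(q,y)\in F}\big(\chi_t(q)-\chi_t(y)\big)=\sum_{q\in Q}\deg_F(q)\chi_t(q)-\sum_{y\in Y}\deg_F(y)\chi_t(y),$$
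because every term on the left is nonnegative. The degree vector of $F$ therefore determines $\Delta(A)$. It also determines the rows and columns that $A$ meets.

If $F$ has $i\ge1$ nonisolated vertices, their degrees are positive and sum to at most $2i-2$. There are $\binom{2i-2}{i}\le4^i$ such tuples. Hence there are at most $\sum_{i\ge0}\binom{m+n}{i}4^i=5^{m+n}$ degree vectors. ∎

A *random subset* will always mean a uniformly distributed one. Let $\beta(m,k)$ be the expectation of $\max(\kappa(A)-1,0)$ for a random subset $A$ of an $m\times k$ grid.

**Lemma 3.** *If $m,k\ge12$, then $\beta(m,k)<1/128$. In all cases $\beta(m,k)\le10$.*

*Proof.* Let $\ell=\min(m,k)$. Since $\kappa(A)\le\ell$, we may assume $\ell\ge12$. A *cut* is an unordered partition of the side of size $\ell$ into two nonempty parts such that no vertex of the other side has neighbours in both. There are at least $\kappa(A)-1$ cuts.

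A partition whose smaller part has size $j$ is a cut with probability at most $(2^{-j}+2^{j-\ell})^\ell$. The base is at most $0.51$ for $j=1$. It is at most $0.6^j$ for $2\le j\le\ell/2$, since $1+2^{2j-\ell}$ is at most $1.2$ for $j\le3$, and at most $2<1.2^4$ always. Therefore
$$\beta(m,k)\le\ell\,0.51^\ell+\sum_{j\ge2}(\ell\,0.6^\ell)^j\le0.004+\sum_{j\ge2}0.027^j<\frac1{128}.\qquad∎$$

**Lemma 4.** *Let $D,D'$ be disjoint finite sets with $|D|\ge3$, and let $g:D\to D'$ be nonconstant. A random $A\subseteq D\cup D'$ satisfies $g(A\cap D)\subseteq A$ with probability at most $15/32$.*

*Proof.* The probability is the product of $\frac12(1+2^{-d})$ over the sizes $d$ of the nonempty fibres. With three or more fibres it is at most $(3/4)^3<15/32$. With two fibres it is at most $\frac34\cdot\frac58=\frac{15}{32}$. ∎

Finally, put
$$Z=\{(q,y)\in R\mid\epsilon\in y,\ \ \Sigma_{uo}^+\cap\overline y\cap q=\emptyset\}.$$
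These are the marked pairs from which no nonempty unobservable string allowed by the specification reaches a marked row. A pair in $R-Z$ is *critical* if both its row and its column meet $Z$.

### B. Main Results

Define
$$B(m,n)=2^{m(n-2)-2}+2^{n-4}(2^{m-1}-1)+2,$$
and consider the following condition:

- **(U)** Every $u\in\Sigma_{uo}$ that occurs in a string of $C$ satisfies $\overline Cu\cap\overline M\subseteq\overline C$.

**Proposition 3.** *Suppose that either (a) condition (U) holds, or (b) $\overline M=\Sigma^*$ and there is no critical pair. Then, for $s\in\overline K$, the residual $K/s$ is determined by $M/s$ and the type of $A(Ps)$.*

**Proposition 4.** *Let $m\ge3$ and $k=n-2\ge3$. Then $\|K\|\le\max\{B(m,n),\,2+\theta2^{mk}\}$, where $\theta$ is the largest of*
$$\theta_1=m5^{m+k+2}2^{-mk},\qquad\theta_2=(k+1)(4k+5)2^{-k},\qquad\theta_3=2m2^{-m},$$
$$\theta_4=(k+1)2^{m-mk},\qquad\theta_5=\tfrac{15}{64}+\beta(m,k)+2^{m-mk}.$$

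Let $f(m,n)$ be the maximum of $\|\sup\mathcal O(C)\|$ over all finite alphabets, all natural projections, and all $C\subseteq M$ with $\|M\|\le m$ and $\|C\|\le n$.

**Theorem 1.** *For $m\ge12$ and $n\ge14$,*
$$f(m,n)=2^{m(n-2)-2}+2^{n-4}(2^{m-1}-1)+2.$$
*Moreover, there is an absolute constant $c_0$ such that $B(m,n)\le f(m,n)\le c_0B(m,n)$ for all $m\ge3$ and $n\ge5$. The lower bound holds over an alphabet with ten observable and two unobservable events.*

*Proof.* The lower bound is Proposition 5 in Section V.

Let $m,k\ge12$. Since $mk\ge6m+6k$, we have $\theta_1\le2^{4m+3k+6-mk}<1/4$. Also $\theta_2\le689/4096$, $\theta_3\le24/4096$, and $\theta_4<1/4$. Lemma 3 gives $\theta_5<1/4$. Hence $2+\theta2^{mk}<B(m,n)$, and Proposition 4 gives $f(m,n)\le B(m,n)$.

For $m,k\ge3$ we have $mk\ge3m+3k-9$, so $\theta_1\le25\cdot2^9\,m(5/8)^{m+k}$ is bounded by an absolute constant. So are $\theta_2,\dots,\theta_5$. The second assertion follows. ∎

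**Theorem 2.** *Let $C\subseteq M$, $\|M\|\le m$ and $\|C\|\le n$. If (U) holds, in particular if $\overline C\Sigma_{uo}\cap\overline M\subseteq\overline C$, then*
$$\|\sup\mathcal O(C)\|\le m5^{m+n}+1.$$

*Proof.* By Proposition 3 and Lemma 2 there are at most $m5^{m+n}$ nonempty residuals. ∎

Section V-B shows that an exponent of order $m+n$ is necessary in Theorem 2.

### C. Proofs of the Key Propositions

*Proof of Proposition 3.* Let $A=A(w)$ and $A'=A(w')$ have the same type, and put $\delta=\gamma^{w'}$. This policy is valid on $A'$. By Lemma 1 and symmetry, it suffices to prove that it is valid on $A$.

Fix $(q,y)\in A$, and choose $(q,y')\in A'$ and $(q',y)\in A'$. Condition (V1) on $A'$ says that $L(\delta)$ avoids $\Delta(A')=\Delta(A)$, so (V1) holds on $A$. Condition (V2) depends only on the row, so it is inherited from $(q,y')$.

We prove (V3) by induction on $|t|$. Suppose that $t\in\overline y$, $\sigma\in\delta(Pt)$ and $t\sigma\in\widehat q$. Write $t=t_0t_1$, where $t_1$ is the longest unobservable suffix. We claim that
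$$t_0\in L(\delta). \tag{5}$$
This is clear if $t_0=\epsilon$. Otherwise $t_0=t'a$ with $a\in\Sigma_o$. Since $\delta(Pt)\ne\emptyset$, some string of $\overline K$ has projection $w'P(t')a$. Thus $a\in\delta(Pt')$. The induction hypothesis gives $t'\in L(\delta)$, and (5) follows. We may now assume $t_1\ne\epsilon$.

(a) By (5) and (V1) at $(q,y')$, we have $t_0\in\overline{y'}$. Every event of $t_1$ occurs in a string of $C$, and $t\in\overline q$. Repeated use of (U) gives $t\in\overline{y'}$. Then (V3) at $(q,y')$ gives $t\in L(\delta)$.

(b) If $\delta(Pt)$ contains an event of $\Sigma$, then (V3) at $(q',y)$ gives $t\in L(\delta)$, because $\overline{q'}=\Sigma^*$. Otherwise $\delta(Pt)=\{\#\}$ and $t\in q$. We show that this is impossible.

Take any $(q'',y'')\in A'$. The string $t_0$ lies in $L(\delta)\cap\overline{q''}$, and its only proper extension in $L(\delta)$ is $t_0\#$. By (V2) and (V1), $t_0\in y''$. By (V3), no $z\in\Sigma_{uo}^+$ satisfies $t_0z\in\overline{y''}\cap q''$. Hence $(q'',y'')/t_0\in Z$.

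In particular, $(q,y')/t_0$ and $(q',y)/t_0$ belong to $Z$. But the string $t_1$ shows that $(q,y)/t_0\in R-Z$. This pair is critical, a contradiction. ∎

*Proof of Proposition 4.* Call $w$ *active* if $\gamma(w)\cap\Sigma\ne\emptyset$. An estimate is active if it equals $A(w)$ for some active $w$. If $s\in\overline K$ and $Ps$ is not active, then $K/s=\{\epsilon\}$. Therefore
$$\|K\|\le2+S,\qquad S:=\sum_{A\text{ active}}\nu(A). \tag{6}$$

**Case 1: Proposition 3 applies.** By Lemma 2, $\|K\|\le1+\theta_12^{mk}$.

Assume from now on that it does not apply. Then there is a splitting unobservable event $v$, since otherwise (U) holds. In particular $\emptyset$ is a residual of $C$, so $r:=|Y|\le k+1$.

**Case 2: $p:=|Q|\le m-1$.** At most $2^{p(r-1)}$ estimates avoid all the columns at which $v$ is defined. Let $w$ be active, with $A(w)$ not among these. Then some $s\in\overline K$ has $Ps=w$ and $sv\in\overline C$.

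We claim that $\gamma(w)$ contains a splitting event. Take $\sigma\in\gamma(w)\cap\Sigma$. If it is not splitting, it is defined at every column, so $sv\sigma\in\overline C$. Then (2) gives $sv\sigma\in\overline K$, and hence $v\in\gamma(w)$. This proves the claim.

Let $\sigma\in\gamma(w)$ be splitting, and let $Y'$ be the set of columns at which it is defined. Consider a row $q$.

- If $R$ meets $\{q\}\times Y'$, then $\sigma$ is defined at $q$ by (3). By (V1), all pairs of $A(w)$ in row $q$ have their column in $Y'$.
- Otherwise all those pairs have their column in $Y-Y'$.

Which alternative holds depends only on $q$ and $Y'$. So each nonempty proper $Y'\subset Y$ accounts for at most $2^{p\max(|Y'|,\,r-|Y'|)}$ estimates. If $2^p>2r$, the number of active estimates is thus at most
$$2^{p(r-1)}+2\sum_{j\ge1}r^j2^{p(r-j)}\le(4r+1)2^{p(r-1)}.$$
If $2^p\le2r$, the same bound follows from the trivial count $2^{pr}$. Since $\nu(A)\le r$,
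$$S\le(k+1)(4k+5)2^{(m-1)k}=\theta_22^{mk}.$$

In the remaining cases $|Q|=m$. All residuals of $M$ are then nonempty, so $\overline M=\Sigma^*$. As Proposition 3 does not apply, a critical pair exists.

Let $w$ be active. By (2), every string of $\overline C$ with projection $w$ lies in $\overline K$. If $u\in\Sigma_{uo}$ is defined at one column met by $A(w)$, it follows that $u\in\gamma(w)$. By (4), $u$ is then defined at all columns met by $A(w)$, and
$$A(w)/u\subseteq A(w). \tag{7}$$

Partition $Y$ into *blocks*, putting two columns in the same block when the same unobservable events are defined at them. Each active estimate meets only one block. There are at least two blocks, because $v$ is splitting.

**Case 3: every block $Y_i$ has at most $k-1$ columns.** Since $2^{mj}/j$ increases with $j$,
$$S\le m\sum_i2^{m|Y_i|}\le m\,\frac{k+1}{k-1}\,2^{m(k-1)}\le\theta_32^{mk}.$$

Otherwise there are exactly two blocks, a block $Y_0$ of size $k$ and a singleton $\{y_*\}$. Let $U_0$ be the set of unobservable events defined on $Y_0$.

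**Case 4: $U_0=\emptyset$.** We show by induction on $|w|$ that $A(w)$ lies in one column for every active $w$. All entry strings of $w$ in $\overline K$ lead to the same column. This is trivial for $w=\epsilon$, and for $w=w'a$ it follows from the hypothesis for the active observation $w'$. If that column is in $Y_0$, there are no unobservable continuations. If it is $y_*$, the estimate is confined to the block $\{y_*\}$.

Each active estimate therefore has $\nu(A)=1$, and $S\le(k+1)2^m=\theta_42^{mk}$.

**Case 5: $U_0\ne\emptyset$.** Call $A\subseteq Q\times Y_0$ *admissible* if $A\subseteq R$ and $A/u\subseteq A$ for all $u\in U_0$. By (7), every active estimate is admissible or lies in column $y_*$. Let $\pi$ be the probability that a random subset of $Q\times Y_0$ is admissible. Proposition 2 gives
$$S\le(\pi+\beta(m,k))2^{mk}+2^m.$$
If $\pi\le15/64$, then $S\le\theta_52^{mk}$. So assume $\pi>15/64$. We prove $\|K\|\le B(m,n)$ in four steps.

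*Step 1: exactly one pair of $Q\times Y_0$ is outside $R$.* Since a critical pair exists, $Z$ meets at least two columns. Choose $(q_1,y_1)\in Z$ with $y_1\in Y_0$. Both $q_1$ and $y_1$ are marked. Take $u\in U_0$. By the definition of $Z$, the row $q_0=q_1/u$ is unmarked. Hence $q_0\ne q_1$, and $(q_0,y_1)\notin R$ by (3).

An admissible set that contains $(q_1,y_1)$ must contain the different pair $(q_1,y_1)/u\in R$. This requirement has probability at most $3/4$ and involves only pairs of $R$. If a second pair of $Q\times Y_0$ were outside $R$, we would get $\pi\le\frac14\cdot\frac34<\frac{15}{64}$. So $(q_0,y_1)$ is the only one.

By (3), $q_0$ is then the only unmarked row, and $y_1$ is the only marked column in $Y_0$.

*Step 2: each $u\in U_0$ maps all of $Q\times Y_0$ to a single pair $(q_0,y_0)$, with $y_0\in Y_0-\{y_1\}$.* As in Step 1, $q_1/u$ is unmarked, so it equals $q_0$. If $y/u=y_*$ for some $y\in Y_0$, admissible sets avoid column $y$, and $\pi\le2^{-m}\le1/8$. Hence $u$ maps $\{q_1\}\times Y_0\subseteq R$ into $\{q_0\}\times(Y_0-\{y_1\})$.

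If this map were nonconstant, Lemma 4 and the independent requirement $(q_0,y_1)\notin A$ would give $\pi\le15/64$. So $u$ sends all of $Y_0$ to one column $y_0\ne y_1$.

Now choose $y\in Y_0-\{y_0,y_1\}$. The same argument applies to the map from $Q\times\{y\}$ to $Q\times\{y_0\}$ induced by $u$. Thus $u$ sends every row to $q_0$.

*Step 3: no active estimate lies in column $y_*$.* The set $Z$ meets at least two columns, and only marked ones. It therefore meets exactly $y_1$ and $y_*$.

A nonempty unobservable $t\in\overline{y_1}$ begins with an event of $U_0$. By Step 2, $q/t=q_1/t$ for every row $q$, and this row is unmarked. So every pair of $R$ in column $y_1$ belongs to $Z$, and the critical pair lies in column $y_*$.

That column is marked, yet the critical pair is outside $Z$. Some unobservable event $u'$ must therefore be defined at $y_*$. Take $(q,y_*)\in Z$. Then $q/u'$ is unmarked, so $y_*/u'$ is unmarked by (3). In particular $y_*/u'\ne y_*$. An active estimate in column $y_*$ would now violate (7).

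*Step 4: counting.* Fix $u\in U_0$ and its pair $(q_0,y_0)$. Every active estimate is nonempty and admissible, so it contains $(q_0,y_0)$ and omits $(q_0,y_1)$. There are at most $2^{mk-2}$ such sets.

Suppose that an active $A$ contains a pair $x$ outside both row $q_0$ and column $y_1$. By Step 1, Proposition 2 applies in both directions to $x$ and any other pair of $A$. Hence $\nu(A)=1$.

Otherwise $A$ lies in the union of row $q_0$ and column $y_1$. Then $\nu(A)\le2$, and $\nu(A)=1$ unless $A$ meets column $y_1$. At most $2^{k-2}(2^{m-1}-1)$ of these sets meet that column. Consequently
$$S\le2^{mk-2}+2^{k-2}(2^{m-1}-1),$$
and (6) gives $\|K\|\le B(m,n)$. ∎

## IV. Relative Observability and Controllability

Let $\Sigma_u\subseteq\Sigma$ be the set of uncontrollable events. A language $K$ is *controllable* if $\overline K\Sigma_u\cap\overline M\subseteq\overline K$. Let $\sup\mathcal{CO}(C)$ be the largest controllable member of $\mathcal O(C)$. In [2, Theorem 3] the bound (1) is also given for this language.

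**Theorem 3.** *Let $C\subseteq M$, $\|M\|\le m$ and $\|C\|\le n$.*

*(a) For every $\Sigma_u$, the upper bounds of Theorems 1 and 2 hold for $\sup\mathcal{CO}(C)$ under the same respective hypotheses.*

*(b) If $\Sigma_{uo}\subseteq\Sigma_u$, then $\|\sup\mathcal{CO}(C)\|\le m5^{m+n}+1$, whether or not (U) holds.*

*Proof.* Take $K=\sup\mathcal{CO}(C)$, and add a fourth condition to validity at $(q,y)$:

- **(V4)** If $t\in L(\gamma)$, $\sigma\in\Sigma_u$ and $t\sigma\in\overline q$, then $t\sigma\in L(\gamma)$.

Proposition 1 then holds for the controllable members of $\mathcal O(C)$. Indeed, (V4) expresses controllability, by the identity $\widehat{K_\gamma}=L(\gamma)\cap\widehat M$ in part (a) and by (4) in part (b).

In Lemma 1, the policy $\gamma'$ inherits (V4) from $\delta$ when $t$ has an entry prefix, and from $\gamma$ otherwise. So $K_{\gamma'}$ is controllable, and the lemma remains true. In Proposition 3, (V4) passes from $A'$ to $A$ because it depends only on the row.

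Supremality was used only in Lemma 1. All other arguments are therefore unchanged, which proves (a).

For (b), follow the proof of Proposition 3 up to (5), which uses neither of its hypotheses. Since $t_1\in\Sigma_u^*$ and $t_0t_1\in\overline q$, condition (V4) gives $t\in L(\delta)$. The conclusion of Proposition 3 thus holds, and Lemma 2 gives the bound. ∎

Call $K$ *normal* if both $K=P^{-1}PK\cap M$ and $\overline K=P^{-1}P\overline K\cap\overline M$.

**Corollary 1.** *Let $C\subseteq M$, $\|M\|\le m$ and $\|C\|\le n$. For every $\Sigma_u$, the supremal controllable and normal sublanguage of $C$ has at most $m5^{m+n}+1$ Nerode classes.*

*Proof.* A controllable and normal language satisfies (2), and is controllable with respect to $\Sigma_u\cup\Sigma_{uo}$.

Conversely, let $K\subseteq C$ have these last two properties, and let $s\in\overline M$ with $Ps\in P\overline K$. Every prefix of $s$ lies in $\overline K$, by induction: controllability handles unobservable events, and (2) handles observable ones. If also $s\in M$ and $Ps\in PK$, then (2) with $\sigma=\#$ gives $s\in K$. So $K$ is normal.

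The two families coincide, and Theorem 3(b) applies with uncontrollable set $\Sigma_u\cup\Sigma_{uo}$. ∎

## V. Examples

The first example completes the proof of Theorem 1. The second shows that the exponent in Theorem 2, Theorem 3(b) and Corollary 1 has the right order.

### A. A Family Attaining $B(m,n)$

Let $m\ge3$ and $k=n-2\ge3$. The plant has states $0,\dots,m-1$. Its initial state is $0$, and all other states are marked. The specification has states $0,\dots,k-1$ and $*$. Its initial state is $1$, and its marked states are $0$ and $*$.

Put $I=\{(1,0),(1,1),(1,2),(0,2)\}$. The transitions are given in the table, where states not mentioned in an entry are fixed. Only $u$ and $v$ are unobservable.

| Event | Plant | Specification, on $0,\dots,k-1$ |
|---|---|---|
| $a$ | cyclic shift of $1,\dots,m-1$ | identity |
| $b$ | identity | cyclic shift of $2,\dots,k-1$ |
| $c$ | identity | $1\leftrightarrow2$ |
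| $d_j$, $j=0,1,2$ | $0\to1$ | $1\to j$ |
| $h_{ij}$, $(i,j)\in I$ | $i\to1$, all others $\to2$ | $j\to*$, all others $\to0$ |
| $u$ | all $\to0$ | all $\to1$ |
| $v$ | $1\to1$, all others $\to0$ | undefined |

At $*$ only $v$ is defined, and it leads to $1$.

Let $M$ and $C$ be the marked languages. Then $\|M\|\le m$ and $\|C\|\le n$, and both automata are nonblocking.

The pairs $(0,0)$ and $(0,*)$ are unreachable in the product. Indeed, $a,b,c$ permute the numbered pairs and fix $(0,0)$; the events $d_j,h_{ij}$ never lead to plant state $0$; and $u,v$ lead to specification state $1$. Hence $C\subseteq M$.

**Proposition 5.** *For these languages, $\|\sup\mathcal O(C)\|\ge B(m,n)$.*

*Proof.* Let $K=\sup\mathcal O(C)$ and $\Sigma_1=\{a,b,c,d_0,d_1,d_2,u\}$. Then $\Sigma_1^*\subseteq\overline C$, and every string of $\overline C$ that is lookalike to a string of $\Sigma_1^*$ is itself in $\Sigma_1^*$.

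For $s\in\Sigma_1^*$, let $E(s)$ be the set of state pairs reached by its lookalikes in $\overline C$. Then
$$E(\epsilon)=\{(0,1)\},\qquad E(su)=E(s),\qquad E(s\sigma)=\sigma(E(s))\cup\{(0,1)\}$$
for $\sigma\in\Sigma_1-\{u\}$. Let $\mathcal A$ be the family of the $2^{mk-2}$ sets of numbered pairs that contain $(0,1)$ and omit $(0,0)$.

*1. Every $A\in\mathcal A$ equals some $E(s)$.* The strings over $\{a,b\}$ induce a group of permutations that fixes $(0,0)$ and $(0,1)$. Its other orbits are represented by $I$. So we may replace $A$ by any image under this group.

Use induction on $|A|$, the case $|A|=1$ being $E(\epsilon)$.

- If $A$ has a second pair in row $0$, assume it is $(0,2)$. The event $c$ produces $A$ from the smaller set $c(A-\{(0,1)\})\in\mathcal A$.
- Otherwise, if $A$ has a second pair in column $1$, assume it is $(1,1)$. The event $d_1$ produces $A$ from $A-\{(1,1)\}$.
- Otherwise assume $(1,j)\in A$ with $j\in\{0,2\}$. The event $d_j$ produces $A$ from $A-\{(1,j)\}$, since it moves $(0,1)$ to $(1,j)$ and fixes the other pairs of that set.

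*2. A $C$-observable language.* Call a set of numbered pairs *clean* if it lies in the union of row $0$ and column $0$. Define
$$H=\{sh_{ij}\mid s\in\Sigma_1^*,\ (i,j)\in I-E(s)\}\ \cup\ \{s\in\Sigma_1^*\cap M\mid E(s)\text{ is clean}\}.$$
Then $H\subseteq C$. For every $s\in\Sigma_1^*$ we have $sd_1h_{02}\in H$, because $(0,1)$ is the only pair of $E(sd_1)$ in row $0$. Thus $\overline H=\Sigma_1^*\cup H$.

Since $E(s)$ depends only on $Ps$, condition (2) for $H$ is immediate whenever $s\in\Sigma_1^*$. It remains to check the marking condition for a string $sh_{ij}\in H$.

A lookalike in $\overline C$ has the form $s'h_{ij}z$, with $s'\in\Sigma_1^*$ and $z\in\{u,v\}^*$. Since $(i,j)\notin E(s)$, the prefix $s'h_{ij}$ reaches $(1,0)$, $(2,0)$ or $(2,*)$. From these pairs, every nonempty unobservable string allowed by the specification leads to $(0,1)$, where the plant is unmarked. A lookalike in $\overline C\cap M$ therefore has $z=\epsilon$ and belongs to $H$. Hence $H\in\mathcal O(C)$, and $H\subseteq K$.

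*3. The residual $K/s$ determines $E(s)$.* If $(i,j)\in E(s)\cap I$, some lookalike $s'h_{ij}v$ of $sh_{ij}$ reaches $(1,1)$. It belongs to $\overline C\cap M$ but not to $C$, so (2) forces $sh_{ij}\notin K$. Together with item 2, this gives
$$sh_{ij}\in K\iff(i,j)\notin E(s).$$
For a numbered pair $x\ne(0,0),(0,1)$, choose $g\in\{a,b\}^*$ taking $x$ to some $(i,j)\in I$. Then $gh_{ij}\in K/s$ exactly when $x\notin E(s)$.

*4. Counting.* Items 1 and 3 give $2^{mk-2}$ distinct residuals. Exactly $2^{k-2}(2^{m-1}-1)$ members of $\mathcal A$ are clean and meet column $0$. For each such $A$, choose $s$ with $E(s)=A$ that reaches column $0$. Then $s\in K$, whereas $su\notin M$ and $E(su)=A$. So each of these sets contributes a second residual.

All residuals counted so far contain $d_1h_{02}$. Neither $K/v=\emptyset$ nor $K/h_{11}$ contains that string, since $h_{11}$ leads to specification state $*$. These two are distinct, because $h_{11}\in H$. The total is $B(m,n)$. ∎

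### B. Necessity of an Exponent of Order $m+n$

Let $\Sigma=\{a,b,c,u\}$, with only $u$ unobservable, and let $L=\Sigma^*ua\{a,b\}^d$, where $d\ge0$. Consider two instances:

1. $M=\Sigma^*$ and $C=\Sigma^*-L$. Here $\|M\|=1$ and $\|C\|\le d+3$.
2. $C=\Sigma^*-\Sigma^*u\{a,b\}^*$ and $M=C\cup L$. Here $\|C\|=2$ and $\|M\|\le d+4$.

The size estimates follow by tracking the progress through $a\{a,b\}^d$ since the last $u$. In both instances $M-C=L$ and $\overline C=\Sigma^*$, so (U) holds.

By the marking condition, every $C$-observable language is contained in $H=C-P^{-1}PL$. Since $\Sigma^*c\subseteq H$, we have $\overline H=\Sigma^*$. It follows that $H$ is normal, and controllable for every $\Sigma_u$. So $H$ is the supremal language in each of Theorem 2, Theorem 3(b) and Corollary 1.

Finally,
$$H\cap\{a,b\}^*=\{a,b\}^*-\{a,b\}^*a\{a,b\}^d,$$
so the $2^{d+1}$ strings in $\{a,b\}^{d+1}$ have distinct residuals. For $m,n\ge4$, the worst case in each of those three results therefore lies between $2^{\max(m,n)-3}$ and $m5^{m+n}+1$.

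## VI. Conclusions

We have determined the worst-case number of Nerode classes of the supremal relatively observable sublanguage exactly for $m\ge12$, $n\ge14$, and up to an absolute constant factor for $m\ge3$, $n\ge5$. Under condition (U), and for the supremal controllable and normal sublanguage, the worst case is $2^{\Theta(m+n)}$ for $m,n\ge4$.

The exact value of $f(m,n)$ below the stated thresholds remains open, as does the best base in place of $5$. Our bounds concern the size of the supremal language. They make no claim about the running time or the intermediate languages of the iteration in [2].
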